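\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,algpseudocode,algorithm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{question}{\bf Question}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Short and Wide Network Paths for All Pairs in Randomized Truly Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bottleneck distance between two nodes of a weighted network is the minimum, over connecting paths, of the number of edges times the largest edge weight. Marla, Varshney, Shah, Prakash, and Gale introduced it to model pipelined flow, and computed it for all pairs in $O(n^3W^2)$ time, where $n$ is the number of nodes and $W$ the number of distinct weights. Known methods give truly subcubic time when $W$ is small or when an approximation suffices.

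We remove both restrictions. For directed or undirected networks with arbitrary positive real weights, we compute all bottleneck distances exactly in $O(n^{2.85})$ expected time on a real RAM, by a randomized algorithm that is correct with high probability. This exponent uses the 2026 bounds for rectangular matrix multiplication. Square matrix multiplication with exponent $\omega$ alone gives $n^{(15+\omega)/6+o(1)}$. The main difficulty is that many routes can be nearly tied. A large sieve inequality shows that, for each source, near-ties can accumulate at only a few values, and we treat those values together in one matrix product.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Much of what is known about communication, transportation, and neuronal networks comes from the statistics of their pairwise distances. Which distance is appropriate depends on how traffic moves. Marla, Varshney, Shah, Prakash, and Gale \cite{Marla} considered traffic that is pipelined along one route. An edge weight is then an inverse capacity, and a route costs its number of hops times its largest weight. They called optimal routes \emph{short and wide}, and the optimal cost the \emph{bottleneck distance}. Their network statistics, including their bounds on the behavioral speed of \emph{C.~elegans}, rest on the all-pairs distribution of this distance. Their all-pairs algorithm takes $O(n^3W^2)$ time, where the number $W$ of distinct weights may be of order $n^2$.

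Each of the two factors in the cost can be minimized for all pairs in truly subcubic time, that is, in time $O(n^{3-\varepsilon})$ for a constant $\varepsilon>0$. For hop counts this is classical \cite{Seidel,AGM,Zwick}. For the largest weight, Duan and Pettie \cite{DP} obtained exponent $(3+\omega)/2$, where $\omega$ is the matrix multiplication exponent, and Uzna\'nski \cite{UznMinMax} recently improved it slightly. The product is harder to handle, because a subpath of an optimal path need not be optimal. The usual remedy, also used in \cite{Marla}, is to keep all non-dominated \emph{labels} (hop count, largest weight).

Such labels have been studied under the names of all-hops paths \cite{GO} and shortest paths for all flows \cite{ST}. Shinn and Takaoka \cite{ST} compute them for all pairs in time $\Ot(\min\{n^{(5+\omega)/2},\sqrt{W}n^{(9+\omega)/4}\})$, where $\Ot$ hides polylogarithmic factors. In undirected networks, one run of Seidel's algorithm \cite{Seidel} per weight takes $\Ot(Wn^\omega)$ time in total. Duan and Ren \cite{DR} approximate the hop counts within $1+\varepsilon$ in time $\Ot(n^{(3+\omega)/2}\varepsilon^{-3/2})$. For exact answers and unrestricted $W$, standard sampling gives $\Ot(n^3)$ (Remark~\ref{rem:cubic}). Shortest paths with additive weights can now be found in truly subcubic time \cite{AV}, but we know of no reduction that transfers this to bottleneck distance. Moreover, a network can have $\Omega(n^3)$ non-dominated labels, so listing them cannot settle the following question.

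\begin{question}
Can all bottleneck distances be computed exactly in truly subcubic time, with no restriction on the number or the range of the positive edge weights?
\end{question}

We show that they can. Our randomized algorithm applies to directed and undirected networks, is correct with probability at least $1-n^{-2}$, and runs in $O(n^{2.85})$ expected time on a real RAM (Theorems~\ref{thm:correct} and~\ref{thm:time}). The number $2.85$ comes from the recent matrix multiplication bounds in \cite{OpenAI,UznRect}. Being truly subcubic does not depend on them: the same algorithm can be run in time $n^{(15+\omega)/6+o(1)}$, which is $O(n^{2.896})$ already for $\omega<2.372$ \cite{VXXZ}. To our knowledge, no truly subcubic exact algorithm was known for unrestricted weights. When $W$ is small enough, the earlier methods remain faster.

The algorithm gives each source $\Ot(n)$ candidate path beginnings, and tries to discard all but about $n/L$ of them for each destination, where $L$ is a small power of $n$. A structured min-plus product first confines the answer to a narrow window. Since hop counts are integers, a candidate can be optimal only if an integer multiple of its largest weight lies in that window. One would expect this to leave a fraction of about $1/L$, but for arithmetically structured weights it may leave every candidate. We prove that each source has only $O(L^3)$ such crowded windows per scale of path length, whatever the weights are. This is few enough to give each crowded window its own rows in a second matrix product.

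Several ingredients are borrowed. Sampled hubs are standard \cite{Zwick}, and our tables for them are the bottleneck analogue of the all-hops tables in \cite{AllHops}. The rounding step uses Matou\v{s}ek's bucketing for dominance products \cite{Matousek}. The min-plus queries use the random-prime method of Chi, Duan, Xie, and Zhang \cite{CDXZ}. The counting argument is a form of the double large sieve of Bombieri and Iwaniec \cite{BI}. What is new is the reduction of exact bottleneck distance to these tools, and in particular the use of the sieve to pass from a narrow window to the exact answer.

\section{Bottleneck Distance in the Pipelining Model}
Let $G=(V,E)$ be a simple directed graph with $n$ nodes and positive real edge weights. An undirected edge is treated as two opposite directed edges. We assume that $n$ exceeds a suitable constant.

Comparisons and the four arithmetic operations on reals take unit time. Every real number that we form is an expression of constant size in the weights and in polynomially bounded integers. We round only numbers of polynomial magnitude, which binary search can do. Our bounds therefore also hold on a word RAM when the weights are ratios of $O(\log n)$-bit integers.

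\subsection{Distance and Hop-Bounded Bottlenecks}
The \emph{bottleneck} of a walk is its largest edge weight, and is $0$ for the empty walk. A minimum over an empty set is $\infty$.

\begin{definition}
The \emph{bottleneck distance} $d_B(s,t)$ is the minimum, over paths from $s$ to $t$, of the number of edges times the bottleneck \cite{Marla}. For $h\ge0$, let $b_h(s,t)$ be the least bottleneck of a walk from $s$ to $t$ with at most $h$ edges.
\end{definition}

The value $b_h(s,t)$ is nonincreasing in $h$, and when finite it is attained by a simple path. Splitting and concatenating walks gives
\begin{equation}
\label{eq:concat}
b_{i+j}(s,t)=\min_{x\in V}\max\{b_i(s,x),b_j(x,t)\}.
\end{equation}
The matrix operation on the right is the \emph{min-max product}.

\begin{proposition}
\label{prop:hops}
For $s\ne t$ we have $d_B(s,t)=\min_{h\ge1}h\,b_h(s,t)$. If this minimum is finite and attained at $h$, then every path with at most $h$ edges and bottleneck $b_h(s,t)$ has exactly $h$ edges. In particular $h<n$.
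\end{proposition}
\begin{proof}
A path with $h$ edges costs at least $h\,b_h(s,t)$. A path with $h'\le h$ edges and bottleneck $b_h(s,t)>0$ costs $h'b_h(s,t)\le h\,b_h(s,t)$, and the inequality is strict if $h'<h$.
\end{proof}

Along with each finite $d_B(s,t)$, $s\neq t$, we shall output an \emph{optimal threshold}: a weight $\lambda$ such that a path with fewest hops among the edges of weight at most $\lambda$ costs $d_B(s,t)$. One breadth-first search then recovers a short and wide path for the pair.

\subsection{Two Obstacles to Fast Computation}
The first obstacle is that labels can be too numerous to list, and that all of them can be tied.

\begin{proposition}
For every $q\ge1$ there is an undirected network with $3q+2$ nodes and $4q$ edges in which $q^2$ pairs each have $q$ non-dominated labels, all with the same product.
\end{proposition}
\begin{proof}
Take a path $v_0v_1\cdots v_q$ and a further node $y$. Attach $q$ source leaves to $y$ and $q$ destination leaves to $v_0$. Give all these edges weight $1$. For $1\le i\le q$, join $y$ to $v_i$ with weight $(q+3)/(i+3)$. The simple paths from a source to a destination have labels $(i+3,(q+3)/(i+3))$ for $1\le i\le q$.
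\end{proof}

The second obstacle is that the problem contains the min-max product, whose best known exponent is slightly below $21/8$ \cite{UznMinMax}.

\begin{proposition}
\label{prop:hard}
The min-max product of two $n\times n$ matrices reduces in $O(n^2\log n)$ time to all-pairs bottleneck distance in an undirected network with $3n$ nodes.
\end{proposition}
\begin{proof}
Map the entries into $[1,2)$, preserving their order, and use the two matrices as the weights between consecutive layers of a three-layer graph. A path from the first layer to the third has even length. It costs less than $4$ if it has two edges, and at least $4$ otherwise. So the distances between these layers are twice the mapped entries of the product.
\end{proof}

\subsection{Matrix Products}
Let $\MM(p,q,r)$ be the time needed to multiply a $p\times q$ matrix by a $q\times r$ matrix with $O(\log n)$-bit integer entries, including reading the input and writing the output. The exponent $\omega(x,y,z)$ is symmetric in its arguments and satisfies $\MM(n^x,n^y,n^z)\le n^{\omega(x,y,z)+o(1)}$, and $\omega=\omega(1,1,1)$. We use two known results.

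First, an $n\times n$ min-max product can be computed in time $n^{(3+\omega)/2+o(1)}$ \cite{DP}. Second, for $xz/(x+z)<y\le\min\{x,z\}$,
\begin{equation}
\label{eq:rect}
\omega(x,y,z)\le\frac{(xy+xz+yz)^2}{4xyz}.
\end{equation}
This is due to Uzna\'nski \cite[Theorem~1.1]{UznRect} and extends the bound $\omega\le9/4$ of \cite{OpenAI}. We need it only for the numerical value $2.85$. By tiling, polylogarithmic factors in the dimensions of either kind of product cost only polylogarithmic factors in time.

We also need individual entries of the min-plus product $(A\star B)[r,t]=\min_\sigma(A[r,\sigma]+B[\sigma,t])$ when the columns of $B$ are almost monotone.

\begin{definition}
For an integer $U\ge1$, a $K\times n$ integer matrix $B$ is \emph{$U$-regular} if its entries lie in $[0,U]$ and its \emph{rises}
\[
\delta_\sigma=\max\Bigl\{0,\ \max_t\bigl(B[\sigma+1,t]-B[\sigma,t]\bigr)\Bigr\},\qquad 1\le\sigma<K,
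\]
sum to at most $U$.
\end{definition}

The next lemma is a query form of the method of \cite{CDXZ}; see \cite{Durr} for rectangular products and \cite{diGravina} for a related restriction to selected entries. We prove the form that we use.

\begin{lemma}
\label{lem:query}
Let $A$ be an $R\times K$ matrix over $\mathbb Z\cup\{\infty\}$, let $B$ be a $U$-regular $K\times n$ matrix, and let $P\ge2$ be an integer. Suppose that all parameters and finite entries are polynomially bounded in $n$.
\begin{enumerate}
\item[(a)] After $\Ot(P\cdot\MM(R,K,n))$ preprocessing time, we can compute any requested entry of $A\star B$.
\item[(b)] After $\Ot(\MM(R,KP,n))$ preprocessing time, we can decide whether a requested entry of $A\star B$, promised to be nonnegative, is zero.
\end{enumerate}
In both cases the answer is always correct, and each fixed query takes $\Ot(1+U/P)$ expected time.
\end{lemma}
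\begin{proof}
Rows of $A$ with no finite entry are trivial, so assume there are none. We begin by making both matrices monotone. Add $U-\sum_{\sigma'<\sigma}\delta_{\sigma'}$ to row $\sigma$ of $B$ and subtract it from column $\sigma$ of $A$. The product is unchanged, and the columns of $B$ are now nonincreasing with entries in $[0,2U]$. Replace $A[r,\sigma]$ by $\min_{\sigma'\ge\sigma}A[r,\sigma']$. This also preserves the product, because $A[r,\sigma']+B[\sigma,t]\ge A[r,\sigma']+B[\sigma',t]$ for $\sigma'\ge\sigma$. Subtract from each row of $A$ its first entry, which shifts that row of the product by a known amount. The term $\sigma=1$ is now at most $2U$, so we may lower to $2U$ all larger entries of $A$. The rows of $A$ are then nondecreasing with entries in $[0,2U]$.

Consider the problem of counting, for given $r,t$ and an integer $c=O(U)$, the indices $\sigma$ with $A[r,\sigma]+B[\sigma,t]=c$. Choose a uniformly random prime $p\in[P,2P]$ during preprocessing. Suppose that we know the number of indices whose sum is congruent to $c$ modulo $p$. We must subtract the number whose sum lies in $Z_p=\{c+jp:j\in\mathbb Z,\ j\ne0\}$.

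To find that number, descend a balanced binary tree of index intervals. On an interval $Q=[\sigma,\sigma']$, all sums lie in the range
\[
\bigl[A[r,\sigma]+B[\sigma',t],\ A[r,\sigma']+B[\sigma,t]\bigr],
\]
whose length we call $\Delta(Q)$. If the range misses $Z_p$, return $0$. If it is a single point of $Z_p$, return $|Q|$. Otherwise split $Q$ and add the two results.

A fixed polynomially bounded integer lies in $Z_p$ with probability $\Ot(1/P)$, since a nonzero difference from $c$ has $O(\log n)$ prime divisors. An interval is split only if $\Delta(Q)\ge1$ and its range meets $Z_p$, so it is split with probability $\Ot(\Delta(Q)/P)$. By monotonicity, the values $\Delta(Q)$ at any one depth sum to at most $4U$. The expected time is therefore $\Ot(1+U/P)$.

For (a), multiply the polynomial matrices with entries $\xi^{A[r,\sigma]\bmod p}$ and $\xi^{B[\sigma,t]\bmod p}$, and reduce modulo $\xi^p-1$. The coefficients are the congruence counts for all $r,t,c$. Evaluation and interpolation modulo a prime larger than $K+2p$ take $\Ot(P\cdot\MM(R,K,n))$ time. Do this for each of the $O(\log n)$ products $C_q=\lfloor A/2^q\rfloor\star\lfloor B/2^q\rfloor$, whose factors are still monotone. We have $C_q=0$ when $2^q>2U$, and $2C_{q+1}\le C_q\le2C_{q+1}+2$ entrywise. So three counts per value of $q$ determine a requested entry of $C_0$.

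For (b), the normalization turns the target $0$ into a value $c_r$ that depends only on the row. If $c_r\notin[0,4U]$, the answer is no. Otherwise, by the promise, it suffices to count the indices with sum $c_r$. The congruence counts are the entries of one product of zero-one matrices with inner index $(\sigma,\rho)$, $0\le\rho<p$. The left matrix indicates $c_r-A[r,\sigma]\equiv\rho\pmod p$, and the right one indicates $B[\sigma,t]\equiv\rho\pmod p$.
\end{proof}

\section{A Subcubic Algorithm for Computing Short and Wide Paths}
\label{sec:algorithm}
Fix a parameter $L$ that is a multiple of $10$ with $10\le L\le n^{1/3}$. Optimal paths with at most $2L$ edges are found by computing $b_1,\dots,b_{2L}$ from \eqref{eq:concat}. We develop the steps for longer paths in turn and assemble them in Algorithm~\ref{alg:main}.

\subsection{Hubs and Events}
Put $k_0=1$ and $k_{\ell+1}=\lceil3k_\ell/2\rceil\le2k_\ell$, as in \cite{AGM}. A \emph{level} is an index $\ell$ with $k_\ell<n$. Order the nodes uniformly at random, and let the set $X_\ell$ of \emph{hubs} consist of the first $\min\{n,\lceil10n\ln n/k_\ell\rceil\}$ nodes. Thus $X_0=V$ and $X_{\ell+1}\subseteq X_\ell$.

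For the analysis, fix in advance a simple path $\pi(s,t,h)$ attaining each finite $b_h(s,t)$ with $h<n$. The hubs are \emph{good} if, for every level $\ell$, each of these paths whose number of edges is in $(k_\ell,k_{\ell+1}]$ is cut by a node of $X_\ell$ into two parts with at most $k_\ell$ edges each.

\begin{lemma}
\label{lem:tables}
The hubs are good with probability at least $1-n^{-2}$. If they are good, the values $b_h(s,x)$ and $b_h(x,s)$, for all levels $\ell$ and all $s\in V$, $x\in X_\ell$, $0\le h\le k_\ell$, can be computed in time $n^{(3+\omega)/2+o(1)}$.
\end{lemma}
\begin{proof}
Write $k=k_\ell$. A simple path with $h'\in(k,k_{\ell+1}]$ edges has $2k-h'+1>k/2$ suitable cutting nodes. The set $X_\ell$ misses them all with probability at most $n^{-5}$. A union bound over at most $n^3$ paths proves the first claim.

Level $0$ is given by the input. For a level $\ell+1$, a hub $x\in X_{\ell+1}$, and $h\le k_{\ell+1}$, we claim that
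\begin{equation}
\label{eq:tables}
b_h(x,t)=\min_{y\in X_\ell,\ 0\le j\le\min\{h,k\}}\max\bigl\{b_{\min\{h-j,k\}}(x,y),\ b_j(y,t)\bigr\}.
\end{equation}
Every term is at least $b_h(x,t)$ by \eqref{eq:concat}. If $\pi(x,t,h)$ has $j\le k$ edges, the term with this $j$ and $y=x$ attains $b_h(x,t)$. If it has more than $k$ edges, take a cutting hub $y$, and let $j$ be the number of edges after $y$. This proves \eqref{eq:tables}.

The right side of \eqref{eq:tables} is one min-max product, with rows $(x,h)$, inner indices $(y,j)$, and columns $t$. All three dimensions are $\Ot(n)$. The values $b_h(s,x)$ are computed symmetrically, and there are $O(\log n)$ levels.
\end{proof}

Even if the hubs are not good, the tables computed by \eqref{eq:tables} are nonincreasing in $h$, and their entries are edge weights, $0$, or $\infty$. The running-time bounds below use only these properties of the tables.

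Now fix a level with $k=k_\ell\ge L$, and write
\[
X=X_\ell,\qquad N=(k+1)|X|.
\]
Then $n\le N=\Ot(n)$ and $|X|\le N/L$. For $x\in X$, $t\in V$, and real $\lambda\ge0$, define
\[
g_{xt}(\lambda)=\min\{j:0\le j\le k,\ b_j(x,t)\le\lambda\}.
\]
This function is nonincreasing in $\lambda$ and can be evaluated by binary search.

\begin{definition}
An \emph{event} of a source $s$ is a triple $e=(s,x,i)$ with $x\in X$, $0\le i\le k$, and $0<b_i(s,x)<\infty$. Its \emph{weight} is $a_e=b_i(s,x)$, its \emph{index} is $i_e=i$, and its \emph{value} at a destination $t$ is
\[
v(e,t)=a_e\bigl(i_e+g_{xt}(a_e)\bigr).
\]
To \emph{test} $(e,t)$ is to compute $v(e,t)$ and, if it improves the best value recorded for $(s,t)$, to record it with threshold $a_e$.
\end{definition}

Each source has at most $N$ events. When $v(e,t)$ is finite, there is a walk from $s$ to $t$ with at most $i_e+g_{xt}(a_e)$ edges and bottleneck at most $a_e$. Hence $v(e,t)\ge d_B(s,t)$, and in case of equality $a_e$ is an optimal threshold.

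We group the weights into disjoint \emph{bands} $[\tau_r,2\tau_r)$. Here $\tau_1$ is the smallest edge weight, and $\tau_{r+1}$ is the smallest edge weight that is at least $2\tau_r$. For an edge weight $w$, let $\cB(w)$ be the set of bands that meet $[w,2w)$. Only the band of $w$ and the next band can do so, and thus $|\cB(w)|\le2$. Put $\cB(0)=\cB(\infty)=\emptyset$.

\begin{lemma}
\label{lem:event}
Suppose the hubs are good, and a finite minimum in Proposition~\ref{prop:hops} is attained at some $h>2L$. After possibly reversing all edges and exchanging $s$ and $t$, there are a level with $k\ge L$ and an event $e=(s,x,i)$ of that level such that $v(e,t)=d_B(s,t)$ and the band $I$ containing $a_e$ satisfies
\begin{equation}
\label{eq:bands}
I\in\cB(b_{2k}(s,t))\qquad\text{and}\qquad I\in\cB(b_k(s,x))\cup\cB(b_k(x,t)).
\end{equation}
\end{lemma}
\begin{proof}
Choose the level with $k=k_\ell<h\le k_{\ell+1}$. Then $k\ge h/2>L$. Put $\lambda=b_h(s,t)$. The path $\pi(s,t,h)$ has exactly $h$ edges, and a hub $x$ cuts it into parts with $i\le k$ and $j\le k$ edges. These parts show that $\max\{b_i(s,x),b_j(x,t)\}\le\lambda$, and \eqref{eq:concat} gives equality. By reversal we may assume $b_i(s,x)=\lambda$. Then $e=(s,x,i)$ has $v(e,t)\le\lambda(i+j)=d_B(s,t)$.

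Let $\mu=\max\{b_k(s,x),b_k(x,t)\}$. We have $b_{2k}(s,t)\le\mu\le\lambda$. Also $k\lambda<d_B(s,t)\le2k\,b_{2k}(s,t)$, so $\lambda<2b_{2k}(s,t)\le2\mu$. These inequalities give \eqref{eq:bands}.
\end{proof}

\begin{remark}
\label{rem:cubic}
Testing every event at every destination already solves the problem in $\Ot(n^3)$ time. The remaining steps reduce the number of tests to $\Ot(n^3/L)$.
\end{remark}

\subsection{Light Bands and Rounding}
There may be very many bands, and we cannot afford a matrix product for each one. For a hub $x$ and a band $I$, let
\[
\cS_{x,I}=\{s:I\in\cB(b_k(s,x))\},\qquad \cT_{x,I}=\{t:I\in\cB(b_k(x,t))\}.
\]
Call $(x,I)$ \emph{light} if $|\cS_{x,I}|+|\cT_{x,I}|\le n/L$, and \emph{heavy} otherwise. Let $X_I$ be the set of hubs $x$ for which $(x,I)$ is heavy. For a fixed hub, the sizes of all these sets sum to at most $4n$. Consequently
\begin{equation}
\label{eq:heavy}
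\sum_I|X_I|\le4L|X|.
\end{equation}

\begin{lemma}
\label{lem:light}
In $\Ot(n^3/L)$ time we can perform tests with the following effect. Whenever $e=(s,x,i)$ has weight in $I$, the pair $(x,I)$ is light, and $s\in\cS_{x,I}$ or $t\in\cT_{x,I}$, the value recorded for $(s,t)$ is at most $v(e,t)$.
\end{lemma}
\begin{proof}
For each event whose hub and band form a light pair $(x,I)$, test it at all $t\in\cT_{x,I}$. This takes at most $nN\cdot n/L$ tests.

To handle $s\in\cS_{x,I}$, associate the line $y\mapsto a_e(i_e+y)$ with each event. For each $(s,x)$, store its events by weight in a balanced binary tree, with the lower envelope of the lines of each subtree. This takes $\Ot(nN)$ time in total. Given an interval of weights and a number $y$, we can then find an event in the interval that minimizes $a_e(i_e+y)$ in $O(\log^2n)$ time.

Let $n_{x,t,I}$ count the indices $j\le k$ with $b_j(x,t)\in I$. These values divide $I$ into at most $1+n_{x,t,I}$ intervals on which $g_{xt}$ is constant. For each light $(x,I)$, each $s\in\cS_{x,I}$, each $t$, and each such interval with finite constant $y$, find the minimizing event and test it at $t$. The number of queries is at most
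\[
\sum_{(x,I)\text{ light}}|\cS_{x,I}|\sum_t(1+n_{x,t,I})\le2n^2|X|+\frac nL\,nN=\Ot(n^3/L).\qedhere
\]
\end{proof}

Next we make the functions $g_{xt}$ of one hub change at a small common set of points. Sort the finite numbers $b_j(x,t)$, over all $t\in V$ and $0\le j\le k$, keeping repetitions. Let $\Lambda_x$ consist of $0$ and every $\lceil n/L\rceil$th number in this list. It has at most $(k+1)L$ positive elements. Write $[\lambda]_x$ for the largest element of $\Lambda_x$ not exceeding $\lambda$. For $e=(s,x,i)$, define
\[
\bar g_{xt}(\lambda)=g_{xt}([\lambda]_x),\qquad \bar v(e,t)=a_e\bigl(i_e+\bar g_{xt}(a_e)\bigr).
\]
The function $\bar g_{xt}$ is nonincreasing, and $\bar v(e,t)\ge v(e,t)$.

\begin{lemma}
\label{lem:round}
All pairs $(e,t)$ with $\bar v(e,t)\ne v(e,t)$ can be tested in $\Ot(n^3/L)$ time.
\end{lemma}
\begin{proof}
The two values can differ only if some $b_j(x,t)$ lies in $([a_e]_x,a_e]$. This interval contains no element of $\Lambda_x$, so it contains at most $n/L$ entries of the sorted list. For each of the at most $nN$ events, test the destinations of those entries.
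\end{proof}

Let $\cE_{s,I}$ be the set of events of $s$ with weight in $I$ and hub in $X_I$. Note that
\begin{equation}
\label{eq:events}
\sum_I|\cE_{s,I}|\le N\qquad\text{for every }s.
\end{equation}

\begin{definition}
A \emph{request} is a triple $(s,t,I)$ with $I\in\cB(b_{2k}(s,t))$. Its \emph{optimum} is $\min_{e\in\cE_{s,I}}\bar v(e,t)$. The request is \emph{served} if its optimum is infinite, or if an event attaining the optimum has been tested at $t$.
\end{definition}

There are at most $2n^2$ requests, and it remains to serve them. Call a band $I$ \emph{small} if $|X_I|\le|X|/L$, and \emph{large} otherwise. In a small band, $|\cE_{s,I}|\le N/L$, so we serve a request by testing all these events. By \eqref{eq:heavy}, there are at most $4L^2$ large bands.

\subsection{Narrow Windows for the Optimum}
When working in a large band $I=[\tau,2\tau)$, we measure weights and values in units of $\tau$. Thus $1\le a_e<2$, and every finite $\bar v(e,t)$ is less than $4k$.

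Divide $[1,2)$ into $k$ half-open \emph{cells} of length $1/k$. Among the events of $\cE_{s,I}$ that have the same hub and have weights in the same cell, keep only the two of smallest index.

\begin{lemma}
\label{lem:thin}
This thinning preserves the optimum of every request.
\end{lemma}
\begin{proof}
Let $e$ be a discarded event with hub $x$, and let $e'$ have the smallest index in its group. Then $i_{e'}\le i_e-2$ and $a_e\le a_{e'}<a_e+1/k$. If $j=\bar g_{xt}(a_e)$ is finite, then $\bar g_{xt}(a_{e'})\le j$ and $i_{e'}+j\le2k$. Therefore
\[
\bar v(e',t)\le a_{e'}(i_{e'}+j)\le a_e(i_{e'}+j)+2\le a_e(i_e+j)=\bar v(e,t).\qedhere
\]
\end{proof}

From now on $\cE_{s,I}$ denotes the thinned set. It has at most $2|X|$ events in each cell.

\begin{lemma}
\label{lem:window}
In $\Ot(L^3\MM(n,nL,n)+n^3/L)$ expected time we can determine, for every request in a large band, either that its optimum is infinite, or an integer $0\le z<4kL$ such that its optimum lies in the \emph{window} $[z/L,(z+3)/L)$.
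\end{lemma}
\begin{proof}
Fix a large band $I$. For $x\in X_I$, let
\[
\Gamma_x=(\Lambda_x\cap[1,2))\cup\{1+q/(kL):q=0,\dots,kL-1\}.
\]
Then $|\Gamma_x|\le3kL$. Use as inner indices the pairs $\sigma=(x,\lambda)$ with $x\in X_I$ and $\lambda\in\Gamma_x$, ordered by hub and then by increasing $\lambda$. There are at most $3NL$ of them. Assign an event $e$ with hub $x$ to $\sigma(e)=(x,\lambda)$, where $\lambda$ is the largest element of $\Gamma_x$ not exceeding $a_e$. Then $0\le a_e-\lambda<1/(kL)$ and $\bar g_{xt}(a_e)=\bar g_{xt}(\lambda)$ for all $t$. Define
\begin{align*}
A[s,\sigma]&=\min\{\lfloor La_ei_e\rfloor:e\in\cE_{s,I},\ \sigma(e)=\sigma\},\\
B[(x,\lambda),t]&=\bigl\lfloor L\lambda\min\{\bar g_{xt}(\lambda),4k\}\bigr\rfloor.
\end{align*}
The entry $z=(A\star B)[s,t]$ is the minimum of $z_e=\lfloor La_ei_e\rfloor+B[\sigma(e),t]$ over $e\in\cE_{s,I}$.

If $\bar v(e,t)=\infty$, then $z_e\ge4kL$. Otherwise $\bar g_{xt}(a_e)\le k$. The difference $L\bar v(e,t)-z_e$ is then the sum of two rounding errors and the term $L(a_e-\lambda)\bar g_{xt}(a_e)$, each in $[0,1)$. Hence $z_e\le L\bar v(e,t)<z_e+3$, and in particular $z_e<4kL$. So the optimum is finite exactly when $z<4kL$, and in that case it lies in the stated window.

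The entries of $B$ lie in $[0,8kL]$. Between consecutive points $\lambda<\lambda'$ of one hub, the rise is at most $4kL(\lambda'-\lambda)+1$, because $\bar g_{xt}$ is nonincreasing. These rises total at most $7kL$ per hub. Passing to the next hub adds at most $8kL$. Thus $B$ is $U$-regular with $U=15kL|X_I|$.

Apply Lemma~\ref{lem:query}(a) with $P_I=\lceil L^2|X_I|/|X|\rceil$. A request takes expected time $\Ot(1+U/P_I)=\Ot(N/L)$. By \eqref{eq:heavy}, the numbers $P_I$ sum to $O(L^3)$ over the large bands. This gives the stated total.
\end{proof}

\subsection{Resolving Near-Ties}
Write $\|\theta\|$ for the distance from $\theta$ to the nearest integer. Suppose that $e$ attains the optimum of a request with window $[z/L,(z+3)/L)$. This optimum is an integer multiple of $a_e\ge1$, so
\begin{equation}
\label{eq:near}
\left\|\frac{z}{La_e}\right\|\le\frac3L.
\end{equation}
This condition involves the destination only through $z$. We first show how to retrieve the events that satisfy it.

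\begin{lemma}
\label{lem:lookup}
For every source $s$, large band $I$, and integer $0\le z<4kL$, there is a set $\cF_{s,I,z}\subseteq\cE_{s,I}$ that contains all events of $\cE_{s,I}$ satisfying \eqref{eq:near}, and contains only events with $\|z/(La_e)\|\le5/L$. After $\Ot(n^2L^2)$ preprocessing time, any such set can be counted in $\Ot(n/L)$ time and listed in $\Ot(n/L+|\cF_{s,I,z}|)$ time.
\end{lemma}
\begin{proof}
Put $Y=\lceil n/L^2\rceil$ and $u_e=1/a_e$. Let $\hat u_e$ be $u_e$ rounded down to a multiple of $1/(YL)$. Write $z/L=c+y$, where $c$ is a multiple of $Y$ and $0\le y<Y$. Then $cu_e+y\hat u_e$ differs from $zu_e/L$ by less than $1/L$. So the set
\[
\cF_{s,I,z}=\{e\in\cE_{s,I}:\|cu_e+y\hat u_e\|\le4/L\}
\]
has both containment properties.

Since $z/L<4n$, there are $O(L^2)$ possible values of $c$. For each of them, sort every nonempty $\cE_{s,I}$ by $\hat u_e$, and then by the fractional part of $cu_e$. By \eqref{eq:events}, this takes $\Ot(n^2L^2)$ time. For a fixed value of $\hat u_e$, membership in $\cF_{s,I,z}$ means that this fractional part lies in an arc modulo $1$. Binary search locates the corresponding one or two runs in the sorted list. There are $O(YL)=O(n/L)$ values of $\hat u_e$ to consider.
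\end{proof}

\begin{definition}
The triple $(s,I,z)$ is \emph{crowded} if $|\cF_{s,I,z}|>60N/L$.
\end{definition}

If the triple of a request is not crowded, we serve the request by testing all events of $\cF_{s,I,z}$, in $\Ot(n/L)$ time. The following estimate limits the crowded triples. Its proof is in the Appendix.

\begin{lemma}
\label{lem:sieve}
For every source $s$ and large band $I$,
\[
\sum_{z:\ (s,I,z)\text{ crowded}}|\cF_{s,I,z}|\le308L^2|\cE_{s,I}|.
\]
\end{lemma}

The sum over all $z$ would be of order $k|\cE_{s,I}|$, and $k$ may be of order $n$. Replacing $k$ by $L^2$ is what makes the next step affordable.

\begin{lemma}
\label{lem:crowded}
All requests with crowded triples can be served in expected time
\[
\Ot\bigl(\MM(nL^3,nL^2,n)+n^3/L\bigr).
\]
\end{lemma}
\begin{proof}
For each distinct crowded triple $(s,I,z)$ that occurs, list its \emph{candidates}. These are the pairs $(e,j)$ with $e\in\cF_{s,I,z}$, $j\in\{0,\dots,k\}$, and
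\[
z/L\le a_e(i_e+j)<(z+3)/L.
\]
Each event gives at most one candidate, since $a_e\ge1>3/L$. Sort the candidates by $a_e(i_e+j)$ and cut the list into blocks of $\lceil N/L\rceil$ candidates, the last possibly shorter. Because the triple is crowded, there are at most $2L|\cF_{s,I,z}|/N$ blocks. By Lemma~\ref{lem:sieve} and \eqref{eq:events}, all lists together have $O(nL^3)$ blocks. Building them takes $\Ot(n^2L^2)\le\Ot(n^3/L)$ time.

Consider a request $(s,t,I)$ whose window is given by $z$, and a candidate $(e,j)$ with hub $x$. We must have
\begin{equation}
\label{eq:promise}
\bar g_{xt}(a_e)\ge j.
\end{equation}
Otherwise $\bar v(e,t)\le a_e(i_e+j)-1<z/L$, which is below the optimum. Call the candidate \emph{realized} if equality holds in \eqref{eq:promise}. The sorting key of a realized candidate is $\bar v(e,t)$, so it is at least the optimum. By \eqref{eq:near}, an event attaining the optimum gives a realized candidate. Hence the event of the first realized candidate attains the optimum, and it suffices to find the block that contains this candidate.

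We build one min-plus instance for all sources and bands. Its inner indices are the pairs $(x,\lambda)$ with $x\in X$ and $\lambda\in\Lambda_x$, in the original units, ordered by hub and then by increasing $\lambda$. There are at most $2NL$ of them. Put
\[
B'[(x,\lambda),t]=\min\{g_{xt}(\lambda),k+1\}.
\]
This matrix has positive rises only where the hub changes, so it is $N$-regular. The matrix $A'$ has one row for each block of each list. In the row for the $q$th block of a list, the entry in column $(x,\lambda)$ is the minimum of $-j$ over the candidates $(e,j)$ in the first $q$ blocks that have hub $x$ and $[a_e]_x=\lambda$.

For the request above, the entry of $A'\star B'$ in this row and column $t$ is the minimum of
\[
\min\{\bar g_{xt}(a_e),k+1\}-j
\]
over the first $q$ blocks of its list. By \eqref{eq:promise} and $j\le k$, this entry is nonnegative, and it is zero exactly when those blocks contain a realized candidate.

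Apply Lemma~\ref{lem:query}(b) with $P=L$. Preprocessing takes $\Ot(\MM(nL^3,nL^2,n))$ time, and each query takes $\Ot(n/L)$ expected time. For each request, binary search on $q$ finds the required block. Testing the $O(N/L)$ events of that block serves the request.
\end{proof}

\subsection{The All-Pairs Algorithm}
Algorithm~\ref{alg:main} collects the steps. A value found for $(t,s)$ in the reversed graph is recorded for $(s,t)$.

\begin{algorithm}[htbp]
\caption{Subcubic All-Pairs Bottleneck Distances}\label{alg:main}
\begin{algorithmic}[1]
\State Record $\min_{1\le h\le2L}h\,b_h(s,t)$ for each pair, with the corresponding $b_h(s,t)$ as threshold
\State Sample the hubs and compute their tables (Lemma~\ref{lem:tables})
\For{each level with $k\ge L$, and each of $G$ and its reverse}
  \State Compute $b_{2k}$ from \eqref{eq:concat} by binary powering, and form the requests
  \State Perform the tests for light pairs (Lemma~\ref{lem:light})
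  \State Test the pairs $(e,t)$ affected by rounding (Lemma~\ref{lem:round})
  \State Serve the requests in small bands by testing all their events
  \State In the large bands, thin the events and compute the windows (Lemmas~\ref{lem:thin} and~\ref{lem:window})
  \State Serve the requests whose triples are not crowded (Lemma~\ref{lem:lookup})
  \State Serve the requests whose triples are crowded (Lemma~\ref{lem:crowded})
\EndFor
\State \Return the recorded values and thresholds
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:correct}
Let $G$ be a directed or undirected network with $n$ nodes and positive real edge weights. With probability at least $1-n^{-2}$, Algorithm~\ref{alg:main} returns $d_B(s,t)$ exactly for all pairs, with an optimal threshold whenever $s\ne t$ and the distance is finite.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tables} we may assume that the hubs are good. Every recorded value is then at least $d_B(s,t)$, and a finite value equal to $d_B(s,t)$ comes with an optimal threshold. The first line is correct when $s=t$, when $t$ is unreachable, and when the minimum in Proposition~\ref{prop:hops} is attained at some $h\le2L$.

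For any other pair, take the orientation, the level, the event $e=(s,x,i)$, and the band $I$ from Lemma~\ref{lem:event}. Thus $v(e,t)=d_B(s,t)$. If $(x,I)$ is light, then \eqref{eq:bands} gives $s\in\cS_{x,I}$ or $t\in\cT_{x,I}$, and Lemma~\ref{lem:light} records the distance. If $\bar v(e,t)\ne v(e,t)$, then Lemma~\ref{lem:round} tests $(e,t)$.

In the remaining case, $e$ belongs to $\cE_{s,I}$ before thinning, and $\bar v(e,t)=d_B(s,t)$. By \eqref{eq:bands}, the triple $(s,t,I)$ is a request. Its optimum is at most $d_B(s,t)$ and is preserved by thinning. All requests are served, so some event $e'$ with $v(e',t)\le\bar v(e',t)\le d_B(s,t)$ is tested at $t$.
\end{proof}

It remains to add up the costs and choose $L$.

\begin{theorem}
\label{thm:time}
On a real RAM, the expected running time of Algorithm~\ref{alg:main} is
\begin{equation}
\label{eq:time}
\Ot\left(\frac{n^3}{L}+L\,n^{(3+\omega)/2+o(1)}+L^3\MM(n,nL,n)+\MM(nL^3,nL^2,n)\right),
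\end{equation}
regardless of the number and range of the weights. For $L=\Theta(n^{(3-\omega)/6})$ this is at most $n^{(15+\omega)/6+o(1)}$. For $L=\Theta(n^{0.1501})$, using \eqref{eq:rect}, it is $O(n^{2.85})$.
\end{theorem}
\begin{proof}
The first line, the hub tables, and the matrices $b_{2k}$ need $\Ot(L)$ min-max products of size $n$. This gives the second term. Each of the $O(\log n)$ iterations contributes the other three terms, by Lemmas~\ref{lem:light}--\ref{lem:crowded} and $n^2L^2\le n^3/L$. The structures of Lemma~\ref{lem:query} always answer correctly. So, once the hubs are fixed, the queries do not depend on the random primes, and their expected costs add. This proves \eqref{eq:time}.

Tiling by square products bounds the last two terms by $L^4n^{\omega+o(1)}$ and $L^5n^{\omega+o(1)}$. For $L=\Theta(n^{(3-\omega)/6})$, every term is then at most $n^{3+o(1)}/L=n^{(15+\omega)/6+o(1)}$.

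For $L=\Theta(n^{0.1501})$, the first term has exponent $2.8499$. The second has exponent at most $0.1501+21/8<2.78$. By \eqref{eq:rect} and symmetry, the last two have exponents
\begin{align*}
0.4503+\omega(1.1501,1,1)&\le0.4503+\frac{3.3002^2}{4.6004}<2.82,\\
\omega(1.4503,1,1.3002)&\le\frac{4.63618006^2}{7.54272024}<2.8497.
\end{align*}
All four exponents are strictly below $2.85$.
\end{proof}

\section{Conclusion}
The all-pairs distribution of bottleneck distance, and with it the effective diameter of \cite{Marla}, can be computed exactly in randomized truly subcubic time for arbitrary positive weights. This holds even for networks with a cubic number of non-dominated labels. The reason is that hop counts are integers. A narrow window for the answer rules out most weights, and the windows where it fails to do so are few.

A gap remains between our exponent $2.85$ and that of the min-max product, which the problem contains by Proposition~\ref{prop:hard}. Our most expensive matrix product is the one for crowded windows, so a sharper form of Lemma~\ref{lem:sieve} is a natural next step. We also leave open a deterministic version of the algorithm. Since it relies on asymptotically fast matrix multiplication, we make no claim about its speed on networks of practical size.

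\section*{Appendix: Counting Crowded Windows}
We prove Lemma~\ref{lem:sieve}. Write $\cE=\cE_{s,I}$ and $u_e=1/a_e\in(1/2,1]$. We use only that $|\cE|\le N$ and that each cell contains the weights of at most $2|X|$ events. Put
\[
Z=4kL,\qquad H=L/10,\qquad m(z)=|\cF_{s,I,z}|,\qquad S(\theta)=\sum_{e\in\cE}\exp(2\pi\mathrm{i}\,\theta u_e).
\]

\subsection{The Fej\'er Kernel}
For a positive integer $Q$, let
\begin{equation}
\label{eq:fejer}
\Phi_Q(\theta)=\frac1Q\sum_{|r|<Q}\Bigl(1-\frac{|r|}Q\Bigr)\exp(2\pi\mathrm{i}\,r\theta)=\left(\frac{\sin\pi Q\theta}{Q\sin\pi\theta}\right)^2,
\end{equation}
with value $1$ at the integers. Since $2\|\theta\|\le|\sin\pi\theta|\le\pi\|\theta\|$, we have
\begin{equation}
\label{eq:fejerbounds}
0\le\Phi_Q(\theta)\le\min\Bigl\{1,\frac1{(2Q\|\theta\|)^2}\Bigr\},\qquad
\Phi_Q(\theta)\ge\frac4{\pi^2}>\frac13\quad\text{if }\|\theta\|\le\frac1{2Q}.
\end{equation}

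\subsection{Crowded Windows Give Large Exponential Sums}
Every $e\in\cF_{s,I,z}$ has $\|zu_e/L\|\le5/L=1/(2H)$. By \eqref{eq:fejer} and \eqref{eq:fejerbounds},
\[
m(z)\le3\sum_{e\in\cE}\Phi_H(zu_e/L)\le\frac{3|\cE|}H+\frac6H\sum_{r=1}^{H-1}|S(rz/L)|.
\]
The first term on the right is at most $30N/L$. If $(s,I,z)$ is crowded, this is less than $m(z)/2$, so the second term is at least $m(z)/2$. The Cauchy--Schwarz inequality then gives
\begin{equation}
\label{eq:large}
m(z)^2\le\frac{144}H\sum_{r=1}^{H-1}|S(rz/L)|^2.
\end{equation}

\subsection{The Mean Square}
Fix $1\le r<H$. The weight $1-|z|/(2Z)$ is at least $1/2$ for $0\le z<Z$. Expanding $|S|^2$ and using \eqref{eq:fejer}, we obtain
\begin{equation}
\label{eq:mean}
\sum_{z=0}^{Z-1}|S(rz/L)|^2\le2\sum_{|z|<2Z}\Bigl(1-\frac{|z|}{2Z}\Bigr)|S(rz/L)|^2
=4Z\sum_{e,e'\in\cE}\Phi_{2Z}\Bigl(\frac{r(u_e-u_{e'})}L\Bigr).
\end{equation}
The argument of $\Phi_{2Z}$ has absolute value at most $1/20$. Its distance to the nearest integer is therefore
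\[
\frac{r|u_e-u_{e'}|}L\ge\frac{|a_e-a_{e'}|}{4L}.
\]
By \eqref{eq:fejerbounds}, the term for $(e,e')$ is at most $\min\{1,(4k|a_e-a_{e'}|)^{-2}\}$.

Fix $e$. Its own cell and the two adjacent cells contain at most $6|X|$ events. If $d\ge1$ whole cells separate $a_e$ from $a_{e'}$, then $|a_e-a_{e'}|\ge d/k$. The sum over $e'$ is thus at most
\[
6|X|+4|X|\sum_{d\ge1}\frac1{(4d)^2}\le8|X|.
\]
So \eqref{eq:mean} is at most $32Z|X||\cE|\le128LN|\cE|$.

Summing \eqref{eq:large} over the crowded values of $z$ now gives $\sum m(z)^2\le144\cdot128\,LN|\cE|$. Each of these values has $m(z)>60N/L$. Hence
\[
\sum_{z\text{ crowded}}m(z)\le\frac L{60N}\sum_{z\text{ crowded}}m(z)^2\le308L^2|\cE|,
\]
which is Lemma~\ref{lem:sieve}.\hfill$\square$

\end{document}
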